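\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robust Data-Enabled Predictive Control: A Short Proof of the Open-Loop Performance Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the performance guarantee of Huang, Zhen, Lygeros, and D{\"o}rfler for robust data-enabled predictive control (DeePC) of linear time-invariant systems. The guarantee bounds the realized open-loop cost in terms of the optimal min-max cost and the size of the input disturbance. It assumes that the initial trajectory is long enough to determine the state, that the uncertainty set contains the noise-free data, and that the quadratic penalty on the initial mismatch is large enough. Our proof writes the realized trajectory as a sum of three trajectories and applies the triangle inequality. It needs no Fundamental Lemma, no pseudoinverse, and no auto-regressive model. It also gives smaller constants and requires no rank condition on the data. Finally, we state the bound that the same argument yields for arbitrary positive penalty weights, and we show that neither of its two coefficients can be reduced in general.
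\end{abstract}

\section{Introduction}\label{sec:intro}

Direct data-driven control computes control actions from recorded trajectories without first fitting a model. For linear time-invariant (LTI) systems, many such methods rest on the \textit{Fundamental Lemma} of Willems and co-authors~\cite{willems}, by which the windows of one sufficiently rich experiment span all trajectories of the same length. Data-enabled predictive control (DeePC)~\cite{deepc} accordingly optimizes over linear combinations of recorded trajectories.

With noisy records, such a combination need not be a trajectory of the plant, and the predicted cost may differ from the cost that is incurred. Regularized versions of DeePC have been analyzed with respect to closed-loop stability~\cite{berberich} and distributional robustness~\cite{coulson}. Here we consider the robust DeePC of Huang, Zhen, Lygeros, and D{\"o}rfler~\cite{huang}, which minimizes a worst-case cost over an uncertainty set for the data. Their main result~\cite[Theorem~III.1]{huang} compares the optimal value $c_{\rm opt}$ with the cost $c_{\rm realized}$ incurred in open loop.\footnote{Statement numbers and comparisons refer to the arXiv version of~\cite{huang}.} In the setting recalled in Section~\ref{sec:setting}, if the noise-free data span all trajectories and lie in the uncertainty set, then for sufficiently large penalty weights
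\begin{equation}\label{eq:original}
\sqrt{c_{\rm realized}} \le 2\sqrt{c_{\rm opt}} + \eta_p\big(\sqrt{2}\,\|I_{mN}\|_R + \|\mathcal T_N\|_Q\big).
\end{equation}
Here $\eta_p$ bounds the input disturbance, $R$ and $Q$ are the cost matrices, and $\mathcal T_N$ is the impulse-response matrix. For $\eta_p=0$, the better estimate $c_{\rm realized}\le 2c_{\rm opt}$ is given separately in~\cite[Corollary~III.2]{huang}.

The proof in~\cite{huang} works with coefficient vectors. It represents the realized trajectory by a second coefficient vector through the Fundamental Lemma, and solves for its difference from the optimizer with a pseudoinverse. It removes the resulting kernel term by a uniqueness result from~\cite{markovsky} and identifies what remains with a multi-step auto-regressive model. The input and output costs are then estimated in two rounds of reverse triangle inequalities. The later guarantee for kernelized DeePC~\cite[Theorem~III.3]{kernel} also passes through a second coefficient vector and the inverse of a data matrix.

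We show that this passage through coefficient vectors can be omitted. Subtract from the realized trajectory the combination of noise-free data chosen by the optimizer, and then the response to the input disturbance. What is left has zero future input, and its past is exactly the mismatch that robust DeePC penalizes. By observability, a large enough penalty dominates its future cost. One triangle inequality then gives a bound that contains both~\eqref{eq:original} and the estimate for $\eta_p=0$.

The ingredients are classical. In particular, the idea of treating a prediction error as a zero-input trajectory and bounding it through observability was used by Berberich, K{\"o}hler, M{\"u}ller, and Allg{\"o}wer~\cite[Section~IV-C]{berberich} in their stability analysis. A related state-space splitting of the prediction error appears in~\cite[Section~5.2]{scenario}. Our observability step, which we prove directly, is the homogeneous case of the uniqueness result in~\cite{markovsky}. Our contribution is to match the pieces of the trajectory with the terms of the min-max objective, so that no predictor has to be constructed.

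Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} contains the complete proof, and Section~\ref{sec:tight} examines the tightness of the constants. Section~\ref{sec:concl} concludes.

\section*{Notation}

The Euclidean norm and its induced matrix norm are both written $\|\cdot\|$. For a positive semi-definite matrix $S$ and a vector or matrix $X$, we set $\|X\|_S=\|S^{1/2}X\|$. This is a seminorm, so it obeys the triangle inequality. Vertical stacking is written $\col(\cdot)$, block-diagonal stacking is written $\diag(\cdot)$, and $I_k$ is the identity matrix of size $k$.

\section{Data-Enabled Predictive Control}\label{sec:setting}

\subsection{Preliminaries on System Trajectories}

The plant is the LTI system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $y_t\in\mathbb R^p$. Started from the state $x$ with zero input, its first $k$ outputs are $\mathscr O_kx$, where $\mathscr O_k=\col(C,CA,\dots,CA^{k-1})$. Started from rest with input sequence $e\in\mathbb R^{mN}$, its first $N$ outputs are $\mathcal T_Ne$, where
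\begin{equation*}
\mathcal T_N=\begin{bmatrix}
D & & & \\
CB & D & & \\
\vdots & \ddots & \ddots & \\
CA^{N-2}B & \cdots & CB & D
\end{bmatrix}.
\end{equation*}

Fix positive integers $T_{\rm ini}$ and $N$. We order an input/output trajectory of length $T_{\rm ini}+N$ as $v=\col(v_{\rm P},v_{\rm F})$. The \textit{past} $v_{\rm P}=\col(u_{\rm P},y_{\rm P})$ holds the first $T_{\rm ini}$ samples, and the \textit{future} $v_{\rm F}=\col(u_{\rm F},y_{\rm F})$ holds the last $N$. Since~\eqref{eq:sys} is linear, these trajectories form a vector space $\mathscr B$. Those with zero future input form a subspace $\mathscr B_0$.

As in~\cite{huang}, the initial window is at least as long as the lag of the system.

\begin{assumption}\label{as:lag}
The matrix $\mathscr O_{T_{\rm ini}}$ has rank $n$.
\end{assumption}

\subsection{Review of Robust DeePC}

The \textit{perfect data} consist of the true input/output samples $\bar w_{\rm ini}=\col(\bar u_{\rm ini},\bar y_{\rm ini})$ of the last $T_{\rm ini}$ steps, and of a matrix
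\begin{equation*}
\bar H=\col(\bar U_{\rm P},\bar Y_{\rm P},\bar U_{\rm F},\bar Y_{\rm F})
\end{equation*}
whose columns belong to $\mathscr B$. Noise-free Hankel, Page, and trajectory matrices are all of this form. In~\cite{huang} the columns are also required to span $\mathscr B$, which we do not assume.

The controller knows only a family of candidates $H(\xi)=\col(H_{\rm P}(\xi),H_{\rm F}(\xi))$ and $w_{\rm ini}(\xi)$ for the perfect data. They depend affinely on a parameter $\xi$ in a compact convex set $\mathcal D$, and $\xi=0$ gives the measured data. Given cost matrices $R\succ0$ and $Q\succeq0$, a reference $r\in\mathbb R^{pN}$, and penalty weights $\lambda_u,\lambda_y>0$, put
\begin{gather*}
S=\diag(R,Q),\qquad \tilde r=\col(0,r),\\
\Lambda=\diag(\lambda_uI_{mT_{\rm ini}},\lambda_yI_{pT_{\rm ini}}).
\end{gather*}
In this notation, robust DeePC~\cite[Eqs.~(10)--(11)]{huang} reads
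\begin{equation}\label{eq:minmax}
\min_{g\in\mathcal G}\,\max_{\xi\in\mathcal D}\ \|H_{\rm F}(\xi)g-\tilde r\|_S^2+\|H_{\rm P}(\xi)g-w_{\rm ini}(\xi)\|_\Lambda^2,
\end{equation}
where $\mathcal G=\{g\mid H_{\rm F}(\xi)g\in\mathcal C\ \ \forall\xi\in\mathcal D\}$ for a polyhedron $\mathcal C$ of admissible inputs and outputs. Throughout, $g^\star$ is any minimizer of~\eqref{eq:minmax} and $c_{\rm opt}$ is the minimum.

The input part of $H_{\rm F}(0)g^\star$ is commanded for $N$ steps in open loop. The plant receives a possibly disturbed input $u_{\rm sys}$ and responds with $y_{\rm sys}$. The \textit{realized trajectory} is therefore
\begin{equation*}
w=\col(\bar w_{\rm ini},u_{\rm sys},y_{\rm sys})\in\mathscr B,
\end{equation*}
and the \textit{realized cost} is
\begin{equation*}
c_{\rm realized}=\|u_{\rm sys}\|_R^2+\|y_{\rm sys}-r\|_Q^2=\|w_{\rm F}-\tilde r\|_S^2 .
\end{equation*}

\section{Performance Guarantees by Superposition}\label{sec:main}

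\subsection{The Performance Guarantee}

The uncertainty set is tied to the plant by the following condition, which is~\cite[Assumption~1]{huang}.

\begin{assumption}\label{as:D}
Some $\bar\xi\in\mathcal D$ satisfies $H(\bar\xi)=\bar H$ and $w_{\rm ini}(\bar\xi)=\bar w_{\rm ini}$.
\end{assumption}

Input disturbances will enter the bound through the gain
\begin{equation}\label{eq:gamma}
\gamma:=\|\col(I_{mN},\mathcal T_N)\|_S\le\|I_{mN}\|_R+\|\mathcal T_N\|_Q .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:lag}, there is a number $\lambda_0\ge0$, depending only on the system~\eqref{eq:sys}, $T_{\rm ini}$, $N$, and $Q$, with the following property. If $\lambda_u,\lambda_y\ge\lambda_0$, Assumption~\ref{as:D} holds, and $\|u_{\rm sys}-\bar U_{\rm F}g^\star\|\le\eta_p$, then
\begin{equation}\label{eq:main}
\sqrt{c_{\rm realized}}\le\sqrt{2c_{\rm opt}}+\gamma\eta_p .
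\end{equation}
\end{theorem}

\begin{proof}
If $v\in\mathscr B_0$ and $v_{\rm P}=0$, then the whole input of $v$ is zero and its initial state $x$ satisfies $\mathscr O_{T_{\rm ini}}x=0$, so $x=0$ and $v=0$. Hence $v\mapsto\|v_{\rm P}\|$ is a norm on the finite-dimensional space $\mathscr B_0$. Let $\lambda_0$ be the maximum of $\|v_{\rm F}\|_S^2=\|y_{\rm F}\|_Q^2$ on its unit ball. For $\lambda_u,\lambda_y\ge\lambda_0$ we get
\begin{equation}\label{eq:free}
\|v_{\rm F}\|_S^2\le\lambda_0\|v_{\rm P}\|^2\le\|v_{\rm P}\|_\Lambda^2\qquad\forall v\in\mathscr B_0 .
\end{equation}

Now set $e=u_{\rm sys}-\bar U_{\rm F}g^\star$ and split the realized trajectory into
\begin{equation*}
z=\bar Hg^\star,\quad f=\col(0,0,e,\mathcal T_Ne),\quad v=w-z-f .
\end{equation*}
All three lie in $\mathscr B$, because $z$ is a combination of trajectories and $f$ is the response to $e$ from rest. The future input of $v$ is zero by the choice of $e$, so $v\in\mathscr B_0$. Its past is $v_{\rm P}=\bar w_{\rm ini}-z_{\rm P}$, so evaluating the objective of~\eqref{eq:minmax} at $(g^\star,\bar\xi)$ gives
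\begin{equation}\label{eq:budget}
\|z_{\rm F}-\tilde r\|_S^2+\|v_{\rm P}\|_\Lambda^2\le c_{\rm opt}.
\end{equation}
Therefore
\begin{align}
\sqrt{c_{\rm realized}}
&\le\|z_{\rm F}-\tilde r\|_S+\|v_{\rm F}\|_S+\|f_{\rm F}\|_S\label{eq:triangle}\\
&\le\|z_{\rm F}-\tilde r\|_S+\|v_{\rm P}\|_\Lambda+\gamma\eta_p\notag\\
&\le\sqrt{2c_{\rm opt}}+\gamma\eta_p .\notag
\end{align}
The first line is the triangle inequality, the second uses~\eqref{eq:free} and the definition of $\gamma$, and the third uses~\eqref{eq:budget} together with $(a+b)^2\le2(a^2+b^2)$.
\end{proof}

In view of~\eqref{eq:gamma}, Theorem~\ref{thm:main} implies~\eqref{eq:original}. With $\eta_p=0$ it gives $c_{\rm realized}\le2c_{\rm opt}$. It thus contains both Theorem~III.1 and Corollary~III.2 of~\cite{huang}. Although $g^\star$ changes with the weights, the threshold $\lambda_0$ is fixed before the data, the uncertainty set, the constraints, and the reference are chosen.

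The proof uses that combinations of the columns of $\bar H$ are trajectories. It never uses the converse, which is the content of the Fundamental Lemma. Poorly exciting data may make~\eqref{eq:minmax} infeasible or $c_{\rm opt}$ large, but the guarantee holds whenever a minimizer exists.

\subsection{Arbitrary Penalty Weights}

The same splitting gives a bound for any $\lambda_u,\lambda_y>0$. Let $\kappa\ge0$ be the smallest number such that
\begin{equation}\label{eq:kappa}
\|v_{\rm F}\|_S\le\kappa\|v_{\rm P}\|_\Lambda\qquad\forall v\in\mathscr B_0 .
\end{equation}
Under Assumption~\ref{as:lag}, the first inequality in~\eqref{eq:free} shows that $\kappa$ exists and that $\kappa^2\le\lambda_0/\min\{\lambda_u,\lambda_y\}$.

\begin{corollary}\label{cor:weights}
If Assumptions~\ref{as:lag} and~\ref{as:D} hold, $\lambda_u,\lambda_y>0$, and $\|u_{\rm sys}-\bar U_{\rm F}g^\star\|\le\eta_p$, then
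\begin{equation}\label{eq:sharp}
\sqrt{c_{\rm realized}}\le\sqrt{(1+\kappa^2)\,c_{\rm opt}}+\gamma\eta_p .
\end{equation}
\end{corollary}

\begin{proof}
Inequalities~\eqref{eq:budget} and~\eqref{eq:triangle} hold for all positive weights. Insert~\eqref{eq:kappa} and $\|f_{\rm F}\|_S\le\gamma\eta_p$ into~\eqref{eq:triangle}, and apply~\eqref{eq:budget} with the Cauchy--Schwarz inequality $(a+\kappa b)^2\le(1+\kappa^2)(a^2+b^2)$.
\end{proof}

Corollary~\ref{cor:weights} shows that we do not need larger weights than~\cite{huang}. The proof there requires $\Lambda\succeq K^\top QK$, where $K$ comes from an auto-regressive representation $y_{\rm F}=Kv_{\rm P}+\mathcal T_Nu_{\rm F}$ valid on $\mathscr B$. For any such $K$ and $\Lambda$, every $v\in\mathscr B_0$ satisfies $\|v_{\rm F}\|_S=\|Kv_{\rm P}\|_Q\le\|v_{\rm P}\|_\Lambda$. Hence $\kappa\le1$, and~\eqref{eq:main} holds for every pair of weights admitted in~\cite{huang}.

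\section{Tightness of the Guarantees}\label{sec:tight}

This section is not needed for the proofs above. It shows that each coefficient in~\eqref{eq:sharp} is attained by an instance of~\eqref{eq:minmax}.

\begin{proposition}\label{prop:tight}
Let Assumptions~\ref{as:lag} and~\ref{as:D} hold with $\mathcal D=\{0\}$, and let the columns of $\bar H$ span $\mathscr B$. Take $r=0$, $\mathcal C=\{\col(u,y)\mid u=0\}$, and any $\lambda_u,\lambda_y>0$.
\begin{enumerate}
\item If $\kappa>0$ and $\eta_p=0$, then some initial trajectory gives $c_{\rm realized}=(1+\kappa^2)c_{\rm opt}>0$.
\item If $\bar w_{\rm ini}=0$, then $c_{\rm opt}=0$, and for every $\eta_p\ge0$ some input with $\|u_{\rm sys}-\bar U_{\rm F}g^\star\|=\eta_p$ gives $\sqrt{c_{\rm realized}}=\gamma\eta_p$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\mathcal G=\ker\bar U_{\rm F}$ and $\bar H\mathcal G=\mathscr B_0$. Thus~\eqref{eq:minmax} is a least-squares problem on a subspace, it has a minimizer, and $\bar U_{\rm F}g^\star=0$.

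For the first claim, compactness provides $v\in\mathscr B_0$ with $\|v_{\rm P}\|_\Lambda=1$ and $\|v_{\rm F}\|_S=\kappa$. Let $\bar w_{\rm ini}=v_{\rm P}$. Since $u_{\rm sys}=0$, the difference $w-v$ lies in $\mathscr B_0$ and has zero past. Hence $w=v$ and $c_{\rm realized}=\kappa^2$. A feasible $g$ with $\bar Hg=tv$, where $t=1/(1+\kappa^2)$, shows that
\begin{equation*}
c_{\rm opt}\le t^2\kappa^2+(1-t)^2=\frac{\kappa^2}{1+\kappa^2},
\end{equation*}
and Corollary~\ref{cor:weights} gives the opposite inequality.

For the second claim, $g=0$ has zero cost, and the plant is at rest by Assumption~\ref{as:lag}. Hence $w_{\rm F}=\col(I_{mN},\mathcal T_N)u_{\rm sys}$. Take $u_{\rm sys}$ to be $\eta_p$ times a unit vector that attains the induced norm defining $\gamma$.
\end{proof}

Equality in~\eqref{eq:sharp} can also occur without input/output constraints.

\begin{example}[Integrator]\label{ex:int}
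Let $x_{t+1}=x_t+u_t$ and $y_t=x_t$, with $T_{\rm ini}=N=1$, $Q=R=1$, $r=0$, and $\lambda_u=\lambda_y=\lambda$. Then $\mathscr B=\{\col(a,b,u,a+b)\mid a,b,u\in\mathbb R\}$ and $\kappa^2=2/\lambda$. The three windows of length two in the experiment with input $(1,0,0,1)$ and output $(0,1,1,1)$ span $\mathscr B$. With these exact data, $\mathcal D=\{0\}$, no constraints, and $\bar w_{\rm ini}=\col(1,1)$, problem~\eqref{eq:minmax} becomes
\begin{equation*}
\min_{a,b,u}\ u^2+(a+b)^2+\lambda(a-1)^2+\lambda(b-1)^2 .
\end{equation*}
Its solution is $u=0$ and $a=b=\lambda/(\lambda+2)$, with $c_{\rm opt}=4\lambda/(\lambda+2)$. Without input disturbance the plant returns $y_{\rm sys}=2$, so
\begin{equation*}
c_{\rm realized}=4=(1+2/\lambda)\,c_{\rm opt}.
\end{equation*}
\end{example}

In Example~\ref{ex:int}, inequality~\eqref{eq:main} with $\eta_p=0$ holds exactly when $\lambda\ge\lambda_0=2$, and~\eqref{eq:original} fails for $\lambda<2/3$. A lower bound on the weights is therefore necessary in both. The example also shows that $c_{\rm opt}$ alone need not bound $c_{\rm realized}$, however large the weights are.

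\section{Conclusions}\label{sec:concl}

We derived the open-loop performance guarantee of robust DeePC for LTI systems from superposition, observability, and the triangle inequality. Provided that the initial window determines the state and the uncertainty set contains the perfect data, the argument covers all positive penalty weights and needs no excitation condition. For large weights it recovers the theorem of~\cite{huang} with smaller constants. Without input disturbance it gives $c_{\rm realized}\le(1+\kappa^2)c_{\rm opt}$, where the factor cannot be reduced in general and tends to one as both weights tend to infinity.

\begin{thebibliography}{9}

\bibitem{willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{deepc}
J.~Coulson, J.~Lygeros, and F.~D{\"o}rfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Proc. European Control Conference}, 2019, pp.~307--312.

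\bibitem{berberich}
J.~Berberich, J.~K{\"o}hler, M.~A. M{\"u}ller, and F.~Allg{\"o}wer, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~4, pp.~1702--1717, 2021, arXiv:1906.04679.

\bibitem{coulson}
J.~Coulson, J.~Lygeros, and F.~D{\"o}rfler, ``Distributionally robust chance constrained data-enabled predictive control,'' \emph{IEEE Transactions on Automatic Control}, doi:10.1109/TAC.2021.3097706, arXiv:2006.01702.

\bibitem{huang}
L.~Huang, J.~Zhen, J.~Lygeros, and F.~D{\"o}rfler, ``Robust data-enabled predictive control: Tractable formulations and performance guarantees,'' arXiv:2105.07199, May 2021. Journal version: \emph{IEEE Transactions on Automatic Control}, 2023, doi:10.1109/TAC.2023.3241282.

\bibitem{markovsky}
I.~Markovsky and P.~Rapisarda, ``Data-driven simulation and control,'' \emph{International Journal of Control}, vol.~81, no.~12, pp.~1946--1959, 2008.

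\bibitem{kernel}
L.~Huang, J.~Lygeros, and F.~D{\"o}rfler, ``Robust and kernelized data-enabled predictive control for nonlinear systems,'' arXiv:2206.01866, 2022.

\bibitem{scenario}
S.~Zieglmeier, N.~Recke, and M.~Hudoba de Badyn, ``Scenario-based data-enabled predictive control: Robustification via the scenario approach,'' arXiv:2607.04165, 2026.

\end{thebibliography}

\end{document}
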